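# Exact recovery of missing levels from parametric GUE spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectra of a Gaussian unitary random matrix at several flux values can form an error-correcting code. In the band-center scaling limit, with infinite level sequences recorded to infinite precision, any $2k+1$ values of a scalar flux almost surely suffice to correct $k$ missing or spurious levels at unknown positions. For a multicomponent flux, one missing level can be recovered if and only if its flux value lies in the affine hull of the others. For linear procedures, sharp conditions are found for recovering the moments of the levels in a finite interval and, when the flux is scalar, half or all of a spectrum.

---

The levels of a disordered or chaotic system move when an external parameter is varied, and on the scale of the mean spacing their motion obeys universal laws. For two parameter values these laws were found by diagrammatic [1] and supersymmetric [2] methods and related to Dyson's Brownian motion [3]. Kanzieper and Freilikher [4] went on to many values of a flux with $d$ components. They switched the components on one after another, recognized a chain of coupled matrices [5], and obtained all density correlators as determinants. Later work covered non-Gaussian ensembles and perturbations of arbitrary rank [6].

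A separate line of work asks what an incomplete spectrum determines. Dyson suggested that level correlations might supply the redundancy of an error-correcting code. Bohigas and Pato [7], who report this suggestion, note that attempts to locate even one missing level of a random matrix had failed. In the bulk of the Gaussian Unitary Ensemble [GUE], the levels outside an interval are now known to determine the number of levels inside [8], while the positions of the latter retain a conditional density [9]. Rigidity of higher order, in which further moments of the hidden points are determined, occurs for zeros of Gaussian analytic functions and in several other classes of point processes [10,11]. For linear procedures it has been characterized through the form factor [12,13].

Here we ask whether levels missing at one flux are determined by the spectra at other fluxes. At finite matrix size $N$ there are obvious constraints, since $\mathrm{Tr}\,H^j$ is a polynomial of degree $j$ in the flux. They involve all $N$ levels, however, and we use only the local limit at the band center. The answer turns out to depend on the algebraic geometry of the flux values. It is negative for the sequence of Ref. [4] and positive for any three values of a scalar flux. Adding further scalar values produces rigidity of every order. We know of no earlier result of this kind for parametric spectra.

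We work with the model of Ref. [4], measuring energies in units of the mean spacing:

$$H(X)=\frac{\sqrt N}{\pi}\,W_0+\sum_{i=1}^d x_iW_i,\qquad X=(x_1,\dots,x_d).\tag{1}$$

The $W_i$ are independent $N\times N$ Hermitian matrices with density proportional to $\exp(-\frac12\mathrm{Tr}\,W_i^2)$. Fix a finite or countable set $T=\{X_a\}$ of at least two distinct fluxes, and let $\nu_a$ be the counting measure of the levels of $H(X_a)$. Each $\nu_a$ converges in law to the sine process of unit density, so the family is tight in the vague topology. Unless $N$ is mentioned, $(\nu_a)$ denotes an arbitrary subsequential limit. All results hold for every such limit.

Gaussian regression gives $H(X_b)=\kappa H(X_a)+\sigma W$, where $W$ is distributed as $W_0$ and independent of $H(X_a)$. Here $\kappa\to1$ and $\sigma\to D=|X_a-X_b|$. Each pair of spectra therefore converges to the two-time extended sine process [4,14]. For $a\ne b$, its connected density correlator at energy difference $\omega$ is

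$$\int_1^\infty\! d\lambda_1\int_0^1\! d\lambda\,\cos(\pi\omega\lambda_1)\cos(\pi\omega\lambda)\,e^{-\pi^2D^2(\lambda_1^2-\lambda^2)/2}.\tag{2}$$

Write $\nu_a(f)=\int f\,d\nu_a$, $\tilde\nu_a(f)=\nu_a(f)-\int f\,dE$ and $\hat f(\tau)=\int f(E)e^{-2\pi i\tau E}dE$. Expand the cosines in exponentials and pass to the variables $\tau=(\lambda_1-\lambda)/2$, $u=|\lambda_1+\lambda|/2$. Equation (2) becomes

$$\Big\langle\Big|\sum_a\tilde\nu_a(f_a)\Big|^2\Big\rangle=\int K_\tau\big((\hat f_a(\tau))_a\big)\,d\tau,\qquad K_\tau(c)=\frac12\int_{|1-|\tau||}^{1+|\tau|}Q_{2\pi^2|\tau|u}(c)\,du,\tag{3}$$

where $Q_t(c)=\sum_{a,b}c_a\bar c_b\,e^{-t|X_a-X_b|^2}$. The terms with $a=b$ are correct as well, since they reproduce the sine-process form factor $\min(1,|\tau|)$. In particular, $\tilde\nu_a(f)$ extends by continuity to $f\in L^2$. Weights $c=(c_a)$ will always have finite support. We use two representations of $Q_t$:

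$$Q_t(c)=(4\pi t)^{-d/2}\int_{\mathbb R^d}e^{-|p|^2/4t}\Big|\sum_ac_ae^{ip\cdot X_a}\Big|^2dp,\tag{4a}$$

$$Q_t(c)=\sum_\alpha\frac{(2t)^{|\alpha|}}{\alpha!}\Big|\sum_ac_ae^{-t|X_a|^2}X_a^\alpha\Big|^2,\tag{4b}$$

with $\alpha$ running over multi-indices.

The key point is that polynomial interpolation in the flux cancels the slow fluctuations of the level density to high order. Say that $c$ has *order $l$* if $\sum_ac_aP(X_a)=0$ for all polynomials $P$ of degree less than $l$. [Every $c$ has order $0$.] The sum in Eq. (4a) is then $O(|p|^l)$, so $Q_t(c)=O(t^l)$. Since $K_\tau(c)$ is also bounded,

$$K_\tau(c)\le C|\tau|^{l+1}\quad\text{for all }\tau.\tag{5}$$

We convert this bound into exact identities by the logarithmic cutoff device of Ref. [10]. Take a smooth real function $\chi$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, and set

$$f_{j,n}(E)=\frac{E^j}{n^2}\int_{n^2}^{2n^2}\chi(e^{-v}E)\,dv.$$

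On any bounded interval, $f_{j,n}=E^j$ for large $n$. With $\chi_j=E^j\chi$, the function $\Omega(y)=e^{(j+1)y}|\hat\chi_j(e^y)|$ is integrable on $\mathbb R$. For $|\tau|=e^y$,

$$|\tau|^{j+1}|\hat f_{j,n}(\tau)|\le n^{-2}\int_{n^2}^{2n^2}\Omega(y+v)\,dv.$$

Young's inequality gives $\int|\tau|^{2j+1}|\hat f_{j,n}|^2d\tau\le2\|\Omega\|_1^2/n^2$, which is summable in $n$. By Eqs. (3) and (5),

$$\lim_{n\to\infty}\sum_ac_a\tilde\nu_a(f_{j,n})=0\qquad\text{for every }c\text{ of order }2j,\tag{6}$$

both in mean square and almost surely. The weights of a given order form a space with an at most countable basis. Hence the set $\mathcal C$ of families of spectra that obey all the sum rules (6) has probability one.

For $X_0\in T$ and $S\subset T\setminus\{X_0\}$, define

$$m(X_0,S)=\min\{\deg P:\ P|_S=0,\ P(X_0)\ne0\},$$

with $m=\infty$ if there is no such polynomial. By linear algebra, $m\ge l$ exactly when some weight of order $l$ on $S\cup\{X_0\}$ has $c_0=1$.

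Suppose that $m\ge2k\ge2$, and take such a weight of order $2k$. If levels $\mu_1,\dots,\mu_k$ are deleted from $\nu_0$, leaving $\nu_0^{\rm obs}$, then Eq. (6) yields

$$\sum_{i=1}^k\mu_i^{\,j}=-\lim_{n\to\infty}\Big[\nu_0^{\rm obs}(f_{j,n})+\sum_{X_a\in S}c_a\nu_a(f_{j,n})\Big],\qquad 0\le j\le k.\tag{7}$$

Newton's identities now determine the $\mu_i$.

The other spectra may be damaged too. Assume $m(X,T\setminus\{X\})\ge2k$ for all $X\in T$, and suppose that two distinct members of $\mathcal C$ differ in at most $2k$ levels altogether. By Eq. (6) with $j=0$, their difference at $X_a$ consists of $j_a$ removed and $j_a$ added levels, so $\sum_a j_a\le k$.

Let $M$ spectra be affected, and let $X_0$ carry the smallest positive value $j$ of $j_a$. Then $Mj\le k$. Let $S$ be the set of unaffected fluxes. A polynomial separating $X_0$ from $S$ can be made to vanish at the other affected fluxes by $M-1$ linear factors. Therefore

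$$m(X_0,S)\ge2k-M+1\ge2j+(M-1)(2j-1)\ge2j.$$

By Eq. (6), the $j$ removed and $j$ added levels at $X_0$ have equal power sums up to degree $j$. They must coincide, which is a contradiction. Thus a record containing at most $k$ errors can come from only one member of $\mathcal C$, and we have proved the following.

**Theorem 1.** *Suppose that $m(X,T\setminus\{X\})\ge2k$ for all $X\in T$. Almost surely, the true spectra are uniquely recoverable from every record obtained by at most $k$ deletions or insertions of levels. Neither the energies nor the fluxes of the errors need be known.*

We next show that for one level the geometric condition is necessary, whatever method is used. From now on $S=T\setminus\{X_0\}$, and $\nu_S$ denotes the spectra on $S$. The condition $m\ge2$ means that $X_0$ lies in the affine hull of $S$. Suppose instead that it lies at a distance $h>0$ from that hull.

Return to finite $N$ and project the vector $(\sqrt N/\pi,X_0)$ onto the span of the vectors $(\sqrt N/\pi,X_a)$, $X_a\in S$. This gives $H(X_0)=A+h_NW$. Here $A$ is a linear combination of the matrices on $S$, while $W$ is independent of them and distributed as $W_0$. Moreover,

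$$h_N^2=\min_c\Big[\frac N{\pi^2}\Big(1-\sum_Sc_a\Big)^2+\Big|X_0-\sum_Sc_aX_a\Big|^2\Big]\longrightarrow h^2.$$

Label the levels $\lambda_i$ of $H(X_0)$ in random order. Condition on the matrices on $S$, on all eigenvectors $u_i$ of $H(X_0)$, and on $\lambda_2,\dots,\lambda_N$. The density of $\lambda_1$ is then $q^2$, where

$$q(E)\propto e^{-(E-\beta)^2/4h_N^2}\prod_{i\ge2}(E-\lambda_i),\qquad\beta=u_1^\dagger Au_1.$$

Any estimate $\Psi(\nu_0-\delta_{\lambda_1},\nu_S)$ of the missing level is a constant under this conditioning.

We argue as in the van Trees inequality [15]. Let $w(E)=L^{-1/2}\cos(\pi E/2L)$ on $[-L,L]$ and $w=0$ elsewhere, so that $\int w^2=1$. Put $\psi=wq$. Integration by parts on $[-L,L]$ gives $\int\psi^2=-2\int(E-\Psi)\psi\psi'$, and also

$$4\int\psi'^2=-\int\psi^2(\log\psi^2)''=\int_{-L}^Lq^2\Big[\frac{\pi^2}{2L^3}+\frac{w^2}{h_N^2}+\sum_{i\ge2}\frac{2w^2}{(E-\lambda_i)^2}\Big]dE.\tag{8}$$

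Define the mean square error per level by

$$\mathcal E(\Psi)=\Big\langle\sum_{\lambda\in\nu_0}w^2(\lambda)\,\big[\lambda-\Psi(\nu_0-\delta_\lambda,\nu_S)\big]^2\Big\rangle.$$

Averaging and applying the Cauchy–Schwarz inequality, we obtain $\langle\nu_0(w^2)\rangle^2\le\mathcal E(\Psi)J_N$, where $J_N$ is $N$ times the average of Eq. (8).

The GUE kernel converges to the sine kernel locally uniformly with its derivatives, and the level density is uniformly bounded [16]. Hence $\langle\nu_0(w^2)\rangle\to1$ and

$$J_N\to\frac{\pi^2}{L^2}+\frac1{h^2}+2\int\Big[1-\frac{\sin^2\pi\omega}{\pi^2\omega^2}\Big]\frac{d\omega}{\omega^2}=\frac{\pi^2}{L^2}+\frac1{h^2}+\frac{4\pi^2}3.$$

For bounded continuous $\Psi$, the sum defining $\mathcal E$ is a continuous function of the spectra. It is dominated by a multiple of $\nu_0([-L,L])$, whose second moment is bounded in $N$. The inequality therefore passes to the limit.

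A measurable $\Psi$ may be truncated to $[-L,L]$ without increasing $\mathcal E$. It may then be approximated by bounded continuous functions in $L^2$ of the finite measure defining $\mathcal E$. Together with Eq. (7), this proves the following.

**Theorem 2.** *A single level missing at $X_0$ is almost surely recoverable if and only if $X_0$ lies in the affine hull of $S$. At a distance $h>0$ from that hull, every measurable estimate satisfies, for every $L>0$,*

$$\mathcal E(\Psi)\ge\Big(\frac1{h^2}+\frac{4\pi^2}3+\frac{\pi^2}{L^2}\Big)^{-1}.\tag{9}$$

Now let all levels of $\nu_0$ in a given open interval $I$, possibly infinite, be hidden. For $f\in L^2(I)$, call $\tilde\nu_0(f)$ *linearly recoverable* if it is a mean square limit of linear combinations of observed statistics. These are the $\tilde\nu_a(g)$ with $X_a\in S$, and the $\tilde\nu_0(g)$ with $g=0$ on $I$. Equation (3) involves only flux differences, so we may put $X_0=0$. Introduce the residual form factor

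$$s(\tau)=\inf\{K_\tau(c):c_0=1\}\le1.$$

The squared distance from $\tilde\nu_0(f)$ to the linear statistics of $\nu_S$ is

$$\int|\hat f(\tau)|^2s(\tau)\,d\tau.\tag{10}$$

Indeed, Eq. (3) shows that it is no smaller. For the opposite inequality, enumerate a countable dense set of weights with $c_0=1$, and let $c(\tau)$ be the best of the first $n$. Take $\hat f_a=c_a(\tau)\hat f$ and let $n\to\infty$.

We now use the duality of classical prediction theory, as in Refs. [12,13]. By Eq. (10), recoverability means that $\hat f$ lies in the closure in $L^2(s\,d\tau)$ of $\{\hat g:g|_I=0\}$. If $\varphi$ is orthogonal to this set, then $s\varphi$ is the Fourier transform of some $\eta\in L^2(I)$, and conversely. Thus $\tilde\nu_0(f)$ is linearly recoverable exactly when

$$\int f\bar\eta\,dE=0\quad\text{for all }\eta\in L^2(I)\text{ with }\int\frac{|\hat\eta|^2}{s}\,d\tau<\infty,\tag{11}$$

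with the convention $0/0=0$.

It remains to estimate $s$. Let $F=\sum_\alpha F_\alpha z^\alpha$ be entire, with $F(0)=1$ and $F|_S=0$. Its Bargmann norm [17] is given by

$$\|F\|_t^2=\sum_\alpha\frac{\alpha!\,|F_\alpha|^2}{(2t)^{|\alpha|}}=\Big(\frac{2t}\pi\Big)^d\int_{\mathbb C^d}|F|^2e^{-2t|z|^2},$$

and it decreases with $t$. If $c_0=1$, then $\sum_ac_ae^{-t|X_a|^2}F(X_a)=1$. The Cauchy–Schwarz inequality and Eq. (4b) give $Q_t(c)\ge\|F\|_t^{-2}$. Keeping only $u\ge1$ in Eq. (3), we find

$$s(\tau)\ge\tfrac12\min(1,|\tau|)\,\|F\|_{2\pi^2|\tau|}^{-2}.\tag{12}$$

Let $I$ be bounded and $m=m(0,S)$ finite. By Eq. (6), the moments of degree $j\le m/2$ are linearly recoverable. Taking for $F$ a separating polynomial of degree $m$ gives $s\ge C^{-1}\min(1,|\tau|^{m+1})$. Consequently, for $l=\lfloor m/2\rfloor+1$, the $l$th derivative of any function in $C_c^\infty(I)$ is an admissible $\eta$ in Eq. (11). Recoverability then forces $f^{(l)}=0$ on $I$ in the sense of distributions.

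For infinite $I$ we take $d=1$ and an infinite set $S$ without accumulation points. Let $r_1\le r_2\le\cdots$ be the distances of its points from $X_0$. Choose the weights $c$ given by Lagrange interpolation at the $n$ nearest points. The remainder formula bounds the sum in Eq. (4a) by $|p|^nr_1\cdots r_n/n!$. The Gaussian average of $p^{2n}$ is $(2n-1)!!\,(2t)^n\le n!\,(4t)^n$. Therefore, for every $n$,

$$s(\tau)\le\prod_{j=1}^n\frac{8\pi^2|\tau|(1+|\tau|)\,r_j^2}{j}\le\Big[\frac{8\pi^2e\,|\tau|(1+|\tau|)\,r_n^2}{n}\Big]^n.\tag{13}$$

Let $I$ be a half-line. The Paley–Wiener theorem [18] states that a nonzero function $\varphi\ge0$ in $L^2$ equals $|\hat\eta|$ for some $\eta\in L^2(I)$ if and only if $\int|\log\varphi|\,(1+\tau^2)^{-1}d\tau<\infty$. It follows that a nonzero admissible $\eta$ exists exactly when

$$\int\frac{-\log s(\tau)}{1+\tau^2}\,d\tau<\infty.\tag{14}$$

For one direction take $|\hat\eta|^2=s/(1+\tau^2)$. For the other use $-\log s\le|\hat\eta|^2/s-\log|\hat\eta|^2$.

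We claim that Eq. (14) is equivalent to $\sum_jj/r_j^2<\infty$. Put $\tau_n=\min\{1,\,n/(16\pi^2e^2r_n^2)\}$. By Eq. (13), $s(\tau)\le e^{-n}$ for $0<\tau\le\tau_n$. Hence $-\log s(\tau)\ge\#\{n:\tau\le\tau_n\}$, and

$$\int_0^1-\log s\,d\tau\ge\sum_n\tau_n.$$

So Eq. (14) fails when the series diverges.

If the series converges, take $F=\prod_j(1-z^2/r_j^2)$. Then $|F|\le e^{\Phi(|z|^2)}$ with $\Phi(R)=\sum_j\log(1+R/r_j^2)$, and

$$\log\tfrac12\|F\|_t^2\le\sup_{R\ge0}\,[2\Phi(R)-tR]\le\int_0^\infty\big(2\Phi'(R)-t\big)_+\,dR.$$

The integral of the last expression over $t>0$ equals $2\int\Phi'^2dR$. With $\mathcal N(\rho)=\#\{j:r_j^2\le\rho\}$,

$$\Phi'(R)=\int_0^\infty\frac{\mathcal N(\rho)\,d\rho}{(R+\rho)^2}\le\int_0^\infty\frac{\mathcal N(\rho)}{\rho}\,\frac{d\rho}{R+\rho}.$$

By Hilbert's inequality, the kernel $(R+\rho)^{-1}$ has norm $\pi$ on $L^2(0,\infty)$. Thus

$$\int\Phi'^2dR\le\pi^2\int\frac{\mathcal N^2}{\rho^2}\,d\rho=\pi^2\sum_j\frac{2j-1}{r_j^2}<\infty,$$

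and Eq. (12) implies Eq. (14).

Finally, let $I=\mathbb R$. Everything is linearly recoverable exactly when $s=0$ almost everywhere. By Eq. (13), this holds if $\liminf r_j^2/j=0$. Otherwise $r_j^2\ge\gamma j$ for some $\gamma>0$, and $F=\prod_j(1-z^4/r_j^4)$ obeys $|F|\le e^{\pi|z|^2/\gamma}$. Equation (12) then gives $s>0$ for large $|\tau|$. We collect the three cases.

**Theorem 3.** *(a) For bounded $I$, any $d$ and $m=m(X_0,S)<\infty$, the statistic $\tilde\nu_0(f)$ is linearly recoverable if and only if $f$ agrees almost everywhere on $I$ with a polynomial of degree at most $m/2$.*

*Now let $d=1$, and let $S$ be infinite without accumulation points.*

*(b) All statistics on a half-line are linearly recoverable if and only if $\sum_jj/r_j^2=\infty$.*

*(c) All statistics of $\nu_0$ are linearly recoverable from $\nu_S$ alone if and only if $\liminf r_j^2/j=0$.*

When the condition in (b) or (c) holds, the hidden levels themselves are determined, because countably many statistics determine a measure.

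In case (c) nonlinear methods do strictly better. Suppose that $\limsup r_j^2/j<1/(16\pi^2)$. By the first bound in Eq. (13), $s$ vanishes on $[-\tau_*,\tau_*]$ for some $\tau_*>1$. Draw two copies of $\nu_0$ that are conditionally independent given $\nu_S$. We show that they coincide, using a Wronskian argument of the kind familiar from inverse spectral theory [19].

The number of levels between $0$ and $E$ has variance at most $|E|$. Chebyshev's inequality at $E=\pm n^2$, the Borel–Cantelli lemma and monotonicity show that this number is $|E|+O(|E|^{4/5})$ almost surely. Hence $\sum_{|\lambda|<R}\lambda^{-1}$ converges as $R\to\infty$. By Lindelöf's theorem [18], each copy defines an entire function of exponential type,

$$\xi_i(z)=\lim_{R\to\infty}\prod_{|\lambda|<R}(1-z/\lambda),\qquad i=1,2.$$

The same counting estimate shows that on the imaginary axis $z=iy$, both $\log|\xi_1|$ and $\log|\xi_2|$ are asymptotic to $\pi|y|$.

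Up to a deterministic term, the logarithmic derivatives $g_1,g_2$ are the statistics $\tilde\nu_0(f)$ of the two copies, with $f(E)=(z-E)^{-1}$. At $z=iy$, the modulus $|\hat f|$ equals $2\pi e^{-2\pi|\tau y|}$ on one half-line and vanishes on the other. The mean conditional variance is at most the linear error (10). Therefore

$$\big\langle|g_1(iy)-g_2(iy)|^2\big\rangle\le\frac{2\pi}{|y|}\,e^{-4\pi\tau_*|y|}.$$

For $1<\theta<\tau_*$, it follows that $\int_{|y|>1}|g_1-g_2|^2e^{4\pi\theta|y|}dy$ is finite almost surely.

The Wronskian $G=\xi_1'\xi_2-\xi_1\xi_2'=\xi_1\xi_2(g_1-g_2)$ is thus of exponential type, with $\int|G(iy)|^2e^{\epsilon|y|}dy<\infty$ for some $\epsilon>0$. The Fourier transform of $G(iy)$ has compact support [18] and is real analytic, so it vanishes. Hence $g_1=g_2$, and the two copies have the same levels. The conditional law of $\nu_0$ is therefore a point mass.

**Theorem 4.** *For a scalar flux with $\limsup r_j^2/j<1/(16\pi^2)$, the entire spectrum $\nu_0$ is almost surely a measurable function of $\nu_S$.*

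The sum rules (6) and Theorems 1–4 are our main results. Several special cases are worth recording.

(i) For a scalar flux, $m$ is the number of points in $S$. Any $2k+1$ spectra therefore correct $k$ errors, however far apart the fluxes are. For one error, three spectra are necessary and sufficient. With fluxes $-b,0,b$, a level missing at $0$ is
$$\mu=\lim_{n\to\infty}\big[\tfrac12\nu_{-b}(f_{1,n})+\tfrac12\nu_b(f_{1,n})-\nu_0^{\rm obs}(f_{1,n})\big].$$
With $m\ge3$ intact spectra, one may use a weight of order $m$ and the test function $E\chi(E/L)$. By Eq. (5), the levels in $[-2L,2L]$ then locate a level missing from $[-L,L]$ with mean square error $O(L^{2-m})$.

(ii) The fluxes $(b_1,\dots,b_\sigma,0,\dots,0)$, $0\le\sigma\le d$, of Ref. [4] are affinely independent when all $b_i\ne0$. None of their spectra admits the recovery of one missing level. Equation (9) holds with $h^{-2}=b_\sigma^{-2}+b_{\sigma+1}^{-2}$, the undefined term being omitted at either end. By contrast, all $2^d$ on–off combinations of the same components correct $\lfloor d/2\rfloor$ errors, because alternating signs form a weight of order $d$.

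(iii) Equally spaced fluxes $b,2b,3b,\dots$ just satisfy the condition of Theorem 3(b), for any $b>0$. Given their spectra, the zero-flux levels below any fixed energy determine all those above it. The spectra at the fluxes $\sqrt j/13$, $j\ge1$, determine the whole zero-flux spectrum by Theorem 4, although by Theorem 3(c) no linear procedure does so.

In summary, GUE spectra at suitably placed flux values obey exact sum rules in the local limit, and these rules locate missing levels. The least degree of a polynomial separating one flux from the rest determines how many moments they restore. The criterion for one missing level is sharp for arbitrary procedures. The necessity of $m\ge2k$ for $k\ge2$ moments, and of the half-line criterion, has been proved only for linear procedures. Whether nonlinear ones can improve on these two conditions remains open, as does the best constant in Theorem 4.

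---

[1] A. Szafer and B. L. Altshuler, Phys. Rev. Lett. **70**, 587 (1993).

[2] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[3] C. W. J. Beenakker, Phys. Rev. Lett. **70**, 4126 (1993); O. Narayan and B. S. Shastry, Phys. Rev. Lett. **71**, 2106 (1993).

[4] E. Kanzieper and V. Freilikher, *Higher order parametric level statistics in disordered systems*, arXiv:cond-mat/9810053.

[5] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998).

[6] E. Kanzieper, arXiv:cond-mat/9904043; I. E. Smolyarenko, F. M. Marchetti, and B. D. Simons, arXiv:cond-mat/0201543; I. E. Smolyarenko and B. D. Simons, arXiv:cond-mat/0303475.

[7] O. Bohigas and M. P. Pato, *Missing levels in correlated spectra*, arXiv:nucl-th/0403006. They refer to an unpublished lecture by F. J. Dyson (Berkeley, 2002).

[8] S. Ghosh, Probab. Theory Relat. Fields **163**, 643 (2015). The case $j=0$ of Eq. (6) is this number rigidity.

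[9] A. I. Bufetov, Funct. Anal. Appl. **54**, 7 (2020); D. Dereudre, A. Hardy, T. Leblé, and M. Maïda, Comm. Pure Appl. Math. **74**, 172 (2021).

[10] S. Ghosh and Y. Peres, Duke Math. J. **166**, 1789 (2017).

[11] S. Ghosh and J. L. Lebowitz, Comm. Math. Phys. **363**, 97 (2018); S. Ghosh and M. Krishnapur, Comm. Math. Phys. **388**, 1205 (2021); M. Björklund, arXiv:2608.16547 and arXiv:2611.01975.

[12] A. I. Bufetov, Y. Dabrowski, and Y. Qiu, Ergodic Theory Dynam. Systems **38**, 2493 (2018).

[13] R. Lachièze-Rey, *Rigidity of random stationary measures and applications to point processes*, arXiv:2409.18519. The passage from a spectral density to linear predictability goes back to Szegő, Kolmogorov and Krein. The new ingredient in Theorem 3 is the estimation of $s(\tau)$ from the geometry of the fluxes.

[14] T. Nagao and P. J. Forrester, Phys. Lett. A **247**, 42 (1998); M. Katori and H. Tanemura, J. Stat. Phys. **129**, 1233 (2007). We use the convergence of GUE Dyson Brownian motion, at two times and at the band center, to the determinantal process with the extended sine kernel. The correlator (2) goes back to Ref. [2].

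[15] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[16] The first fact follows from the Christoffel–Darboux formula and the Hermite asymptotics near the origin, which are locally uniform in the complex scaled variable. The second follows from Mehler's formula, which gives $\sum_{j<N}\phi_j^2\le e\sum_je^{-j/N}\phi_j^2=O(\sqrt N)$ for the orthonormal Hermite functions. See G. Szegő, *Orthogonal Polynomials* (AMS, Providence, 1967).

[17] V. Bargmann, Comm. Pure Appl. Math. **14**, 187 (1961). For the link between flat Gaussian kernels and polynomial interpolation, see T. A. Driscoll and B. Fornberg, Comput. Math. Appl. **43**, 413 (2002).

[18] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain* (AMS, New York, 1934); R. P. Boas, *Entire Functions* (Academic Press, New York, 1954). Besides the half-line theorem stated in the text, we use two results. An entire function of exponential type that is square integrable on a line has a compactly supported Fourier transform along that line (Paley–Wiener). An entire function of order one is of exponential type if it has $O(R)$ zeros in $|z|<R$ and the sums of their reciprocals over these disks are bounded (Lindelöf).

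[19] C. Bennewitz, Comm. Math. Phys. **218**, 131 (2001).
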